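# Learning Optimal Commitments under Unknown Protection Spillovers: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an optimal commitment from best responses takes exponentially many samples in general Stackelberg games, but only polynomially many in security games. The second fact has been proved under the assumption that the defender knows exactly which targets its resources protect. We drop this assumption. The defender divides one budget among $n$ targets, and protection spreads according to an unknown matrix. The attacker has unknown linear payoffs of precision $L$. A sample reveals the attacked target and the defender's own payoff.

If the spillover is *memoryless*, meaning that protection spreads along an unknown Markov chain, then $O(n^2L)$ samples find an exactly optimal commitment. This is tight up to a factor of $\log n$ once $L$ exceeds a constant multiple of $\log n$. Conversely, fix any other rational spillover pattern in which each target is protected best by its own guard. Disjoint copies of that pattern, together with two extra targets, force $2^{\Omega(n)}$ samples. Hence a class of such patterns that is closed under two composition operations is efficiently learnable if and only if all its members are memoryless.

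## Introduction

A leader who does not know the follower's payoffs can try commitments and watch the responses. Peng, Shen, Tang, and Zuo (2019) identified what makes this expensive. An action that has never been observed may be a best response only near one of exponentially many extreme points, and the leader has to visit them all. They also showed why security games escape. There the payoff of attacking a target depends only on that target's coverage, so the defender knows which point to test.

These two results leave open how much structure efficient learning needs. The question already matters within security. A patrol posted at one site also deters attacks nearby, and the defender rarely knows by how much. Once such spillovers are allowed, the payoff of every attack can depend on the whole allocation. There are then order $n^2$ unknown parameters, as in a general game.

This paper determines which linear spillovers can be learned when the defender has a single divisible budget. The answer does not depend on their strength. Arbitrarily weak spillovers to immediate neighbors can require exponentially many samples. Strong and dense spillovers are easy, provided that protection reaching a target spreads onward in the same way wherever it came from.

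### Our Contributions

- For memoryless spillovers we give an algorithm, PATH-SEARCH, that finds an exactly optimal commitment with $O(n^2L)$ samples (Theorem 4). It knows neither the network nor the payoffs, and it needs no non-degeneracy or volume assumption. The key fact is that all unseen targets can be ruled out by testing at most $2n$ commitments.
- We prove a converse. Call a spillover matrix *proper* if each target is protected strictly best by its own guard. Every proper rational matrix that is not memoryless generates games requiring $2^{\Omega(n)}$ samples, even for approximate optimality (Theorem 9). This gives a dichotomy for classes of proper matrices closed under disjoint union and under adding a downstream target (Corollary 12).
- For an unknown graph with adjacency matrix $A$, the neighbor model $I+\rho A$ is exponentially hard for every rational $\rho\in(0,1]$. The model $(I-\rho A)^{-1}$ is easy whenever $\rho$ times the maximum degree is below 1 (Theorem 13).
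- PATH-SEARCH is not computationally efficient. In the appendix we give a variant that uses polynomial time and polynomially many samples (Theorem 14). We also show that memoryless spillovers require $\Omega(n^2L/\log n)$ samples when $L\ge C\log n$ (Theorem 15).

### Related Work

Letchford, Conitzer, and Munagala (2009) introduced the problem of learning a commitment from best responses. The closest work to ours is Peng et al. (2019), who proved a $2^{\Omega(m)}$ lower bound for games with $m$ leader actions and an $O(n^3L)$ upper bound for security games. We follow their plan of separating the known actions and then searching for an unseen one. Our lower bounds use their hidden-action and counting arguments. Bacchiocchi et al. (2024) removed several assumptions from the general algorithm, with a sample bound that is polynomial when one player has a fixed number of actions.

For security games, Blum, Haghtalab, and Procaccia (2014) gave the first polynomial bound and introduced conservative strategies. Haghtalab et al. (2022) reduced the dependence on the number of targets to nearly linear. These results allow more general scheduling constraints than ours, but no unknown spillovers. The algorithm of Haghtalab et al. relies on an optimal commitment also minimizing the attacker's payoff, which fails in our model already for two targets. Other extensions change the interaction, through menus (Han, Albert, and Xu 2024) or multiple follower types (Bollini et al. 2026).

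Spillovers have been studied when the game is known. Examples are linear influence networks (Miura-Ko et al. 2008), protection externalities (Gan, An, and Vorobeychik 2015), and shared resources on a network (Li, Tran-Thanh, and Wu 2020). We know of no earlier sample complexity results for unknown spillovers.

Several of our tools are classical. Memoryless matrices are the potential matrices of finite Markov chains, and Lemma 2 is their domination principle (Choquet and Deny 1956; Dellacherie, Martínez, and San Martín 2014). Lemma 10 adapts the least-element theory of Cottle and Veinott (1972). The path in Lemma 5 solves a parametric linear complementarity problem (Cottle, Pang, and Stone 1992). Majority voting over hypotheses comes from exact learning (Littlestone 1988; Hegedűs 1995).

## Preliminary

**Security Games with Spillovers** There are $n$ targets. Write $|x|=\sum_t x_t$. The defender commits to an allocation in
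$$X=\{x\in\mathbb R^n: x\ge0,\ |x|\le1\}.$$
The resulting *protection* is $c=Wx$, where $W\in\mathbb R^{n\times n}$ is the *spillover matrix*. An attack on $t$ gives the attacker
$$u_t(x)=a_t-b_t(Wx)_t,\qquad b_t>0.$$
It gives the defender $d_t((Wx)_t)$, where $d_t$ is nondecreasing. The case $W=I$ is the usual security game with one resource. A budget other than 1 can be absorbed into $b$.

The *feasible region* $\mathcal P_t$ is the set of $x\in X$ at which $t$ is a best response, that is, maximizes $u_t(x)$. Ties are broken in favor of the defender, and then by index. A commitment is *optimal* if it maximizes the defender's payoff.

**Response Oracle** The defender does not know $a$, $b$ or $W$. A *sample* at $x$ returns the attacked target and the defender's payoff. Payoff feedback is included because that payoff depends on the unknown $W$. PATH-SEARCH uses it only to compare at most $2n$ final candidates. In all our lower bounds the $d_t$ are known constants.

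The *payoff table* consists of the $n(n+1)$ numbers $u_t(0)$ and $u_t(e_s)$, where $e_s$ is a unit vector. We assume that, after a common rescaling, these are integers of absolute value at most $2^L$, and that $L$ is known. An algorithm is *efficient* if it finds an optimal commitment with probability at least $1/2$ using $\mathrm{poly}(n,L)$ samples.

**Definition 1 (Memoryless spillovers).** *$W$ is memoryless if it is invertible and $M=W^{-1}$ has nonpositive off-diagonal entries and nonnegative column sums.*

To explain the name, let $D$ be the diagonal part of $M$. Its diagonal is positive, since no column of $M$ is zero. Write $M=(I-Q)D$. Then $Q\ge0$ has column sums at most 1 and $I-Q$ is invertible, so $Q$ has spectral radius below 1. Therefore
$$W=D^{-1}(I+Q+Q^2+\cdots).$$
Imagine a guard who moves from $s$ to $t$ with probability $Q_{ts}$ and otherwise ends the patrol. Then $D_{tt}W_{ts}$ is the expected number of visits to $t$ by a guard posted at $s$. This number is largest for $s=t$, so
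$$0\le W_{ts}\le W_{tt}.\tag{1}$$
Conversely, every Markovian patrol that ends almost surely gives a memoryless matrix. The memoryless matrices have nonempty interior in $\mathbb R^{n\times n}$.

**Previous Results** We need the domination principle, and include its short proof.

**Lemma 2.** *Let $W$ be memoryless and $x,y\ge0$. If $(Wx)_t\le(Wy)_t$ whenever $x_t>0$, then $Wx\le Wy$ and $|x|\le|y|$.*

*Proof.* Let $z=DW(x-y)$, so that $z=x-y+Qz$. If $z_t>0$, then $x_t=0$ and hence $z_t\le(Qz)_t$. The positive part of $z$ thus satisfies $z^+\le Qz^+\le Q^kz^+$ for all $k\ge1$. So $z^+=0$, that is, $Wx\le Wy$. Multiplying by the nonnegative row vector $\mathbf 1^\top M$ gives $|x|\le|y|$. □

## Learning under Memoryless Spillovers

Throughout this section $W$ is memoryless.

**Definition 3.** *A commitment $x\in X$ is conservative if $x\in\mathcal P_t$ whenever $x_t>0$. Let $\Gamma$ be the set of conservative commitments. A corner is a point that minimizes or maximizes $|x|$ over some nonempty $\Gamma\cap\mathcal P_t$.*

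Without spillovers, the conservative commitment that spends the whole budget is optimal. With spillovers it need not be. Take
$$c_1=x_1,\quad c_2=x_2+x_1/2,\quad u_1=2-2c_1,\quad u_2=3-8c_2 .$$
Here $\Gamma$ is the polygonal path through $(0,0)$, $(0,1/8)$, $(1/2,0)$ and $(1,0)$. Target 2 stops being a best response after $(1/2,0)$. A defender who strongly prefers an attack on target 2 should stop there and leave half the budget idle. We therefore learn the whole path.

Let $\mathcal H$ be the set of all payoff tables of precision $L$ whose $n$ affine payoff functions are distinct. The true table belongs to $\mathcal H$ because $W$ is invertible, and $\log_2|\mathcal H|=O(n^2L)$.

The hyperplanes $u_s=u_t$ of all tables in $\mathcal H$ cut the interior of $X$ into open *cells*. Each table has a unique best response on each cell. Two cells are *adjacent* if their closures share a wall of dimension $n-1$.

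The algorithm keeps the set $\mathcal V\subseteq\mathcal H$ of tables consistent with the samples taken inside cells. A cell has *label* $t$ if more than half of $\mathcal V$ predicts $t$ there.

For a nonempty set $F$ of targets, $\mathcal P_t^F$ and $\Gamma^F$ refer to the game in which only targets in $F$ can be attacked. This is again a memoryless game, obtained by making $a_t$ very negative for $t\notin F$.

**Algorithm 1** PATH-SEARCH

```
 1: V ← H. No pair of targets is confirmed.
 2: loop
 3:   if some cell has no label then
 4:     Sample a point of that cell.
 5:   else if two adjacent cells have labels s ≠ t and {s,t} is unconfirmed then
 6:     Sample a point of each. If both answers match the labels, confirm {s,t}.
 7:   else
 8:     F ← the set of labels. Compute the corners of Γ^F.
 9:     For each corner p, sample a point of a cell whose closure contains p.
10:     if all these answers lie in F then
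11:       Sample every corner and return one with the highest defender payoff.
12:   Remove from V the tables that contradict an answer.
```

**Theorem 4.** *If $W$ is memoryless, PATH-SEARCH returns an optimal commitment after $O(n^2L)$ samples.*

We prepare the proof in three steps. The first shows that $\Gamma$ is a short path, even though coverage can rise and fall along it.

**Lemma 5.** *$\Gamma$ contains exactly one point with each budget $|x|\in[0,1]$. It has at most $2n$ corners, and these include its two ends. Between consecutive corners it is a line segment, in whose interior the set of best responses is constant. Some corner is an optimal commitment.*

*Proof.* Fix a level $v\in\mathbb R$ and put $f_t=(a_t-v)/b_t$. We first construct $x(v)\ge0$ such that
$$u_t(x(v))\le v\ \text{ for all }t,\quad\text{with equality if }x_t(v)>0.\tag{2}$$
Start from $z=0$ and iterate $z\leftarrow\max(Df,Qz)$ coordinatewise. The iterates increase and are bounded by $(I-Q)^{-1}(Df)^+$, so they converge to a fixed point $z$. Then $x(v)=(I-Q)z$ is nonnegative and satisfies (2), because $Wx(v)=D^{-1}z$.

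By Lemma 2,
$$y\ge0,\ \max_tu_t(y)\le v\quad\Longrightarrow\quad Wx(v)\le Wy\ \text{ and }\ |x(v)|\le|y|.\tag{3}$$
In particular, (2) has only one solution. The pairs $(y,v)$ on the left of (3) form a convex set. Hence $|x(v)|$ and every $(Wx(v))_t$ are convex functions of $v$, and $x(v)$ is continuous.

Let $v_0=\max_ta_t$. The budget $|x(v)|$ is zero for $v\ge v_0$ and positive for $v<v_0$. By convexity it is strictly decreasing on $(-\infty,v_0]$, and it equals 1 at a unique level $v_1$. For $v\in[v_1,v_0]$ the attacker's best payoff at $x(v)$ is $v$. Every conservative commitment solves (2) at its own level. Hence $\Gamma=\{x(v):v_1\le v\le v_0\}$, which proves the first statement.

The function $v-u_t(x(v))$ is convex and nonnegative. Its zero set $I_t\subseteq[v_1,v_0]$ is therefore a closed interval or empty. The corners correspond to the endpoints of these intervals. There are at most $2n$ endpoints, and they include $v_0$ and $v_1$.

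Between two consecutive endpoints the set $S$ of best responses is constant. By continuity, the two corners are supported on $S$, and every target in $S$ is a best response at both. Their convex combinations satisfy (2) at the intermediate levels, so $x(v)$ is affine there.

Finally, suppose $t$ is a best response to $y\in X$, and let $v=u_t(y)$. We have $v\le v_0$ because $W\ge0$, and $v\ge v_1$ by (3). Also by (3), $v\ge u_t(x(v))\ge u_t(y)=v$, so $v\in I_t$. At the corner $x(\min I_t)$, target $t$ is a best response with attacker payoff at most $v$. Its protection there is at least $(Wy)_t$, so this corner is at least as good for the defender as an attack on $t$ at $y$. □

The second step shows that a few tests exclude all unseen targets at once.

**Lemma 6.** *Suppose $\Gamma^F$ is written as a finite union of segments, each contained in some $\mathcal P_s^F$ with $s\in F$. Let $T$ be the set of their endpoints. If every point of $T$ has a true best response in $F$, then $T$ contains an optimal commitment.*

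*Proof.* Consider a segment contained in $\mathcal P_s^F$. At both endpoints $s$ is a true best response, so it is one along the whole segment. Thus on $\Gamma^F$ every best response within $F$ is a true best response, and $\Gamma^F\subseteq\Gamma$. Both sets have exactly one point of each budget, so they are equal.

Let $p$ be an optimal corner of $\Gamma$, say an end of $\Gamma\cap\mathcal P_t$. It lies on one of the segments, on which $u_s-u_t$ is affine, nonnegative, and zero at $p$. If $p$ were not an endpoint, this function would vanish on the whole segment. Then $\Gamma\cap\mathcal P_t$ would extend to both sides of $p$, a contradiction. □

The third step shows that line 8 can be carried out.

**Claim 7.** *When line 8 is reached, the label of every cell is the best target in $F$ under the true payoffs.*

*Proof.* Suppose $\{s,t\}$ has been confirmed. Then for every table in $\mathcal V$, the hyperplane $u_s=u_t$ contains the wall that was used, with the same orientation. So all tables in $\mathcal V$ agree with the truth on the sign of $u_s-u_t$ everywhere.

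Now take any adjacent cells with labels $s\ne t$. Their pair is confirmed, and some table in $\mathcal V$ predicts both labels, because two strict majorities intersect. Hence the true function $u_t-u_s$ changes from negative to positive across their wall.

Let $C$ be a cell and $s\in F$. Take a segment from a cell labeled $s$ to a point $q\in C$ that passes between cells only through the interiors of walls. Whenever the label changes from $r$ to $r'$, the affine function $u_{r'}-u_r$ becomes positive, and it stays positive up to $q$. Chaining these inequalities shows that the label of $C$ is at least as good as $s$ at $q$, and therefore on all of $C$. □

*Proof of Theorem 4.* By Claim 7, for $t\in F$ the region $\mathcal P_t^F$ is the closure of the cells labeled $t$. These regions determine $\Gamma^F$ and its corners. An answer in line 9 is a best response on a whole cell, and hence at the corner $p$. If all answers lie in $F$, then Lemma 5 for $\Gamma^F$ and Lemma 6 show that the output is optimal.

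Each execution of line 4 at least halves $\mathcal V$. Each execution of line 6 either at least halves $\mathcal V$ or confirms a new pair. The true table is never removed, so these lines use $O(n^2L)$ samples.

Each execution of line 9 uses at most $2n$ samples. If the algorithm does not stop, some target $j\notin F$ was attacked in a cell. From then on all of $\mathcal V$ predicts $j$ there, so $j$ belongs to every later $F$. Thus line 9 runs at most $n+1$ times, and lines 9 and 11 use $O(n^2)$ samples in total. □

## Hardness Results

We now show that every proper pattern that is not memoryless can be amplified into an exponential lower bound.

**Definition 8.** *A matrix $W$ is proper if $W_{tt}>0$ and $W_{tt}>W_{ts}$ for all $s\ne t$. Negative entries are allowed. The disjoint union of spillover matrices is their block-diagonal sum. Adding a downstream target $\star$, with sources $\alpha\in\{0,1\}^n$ and weight $\varepsilon>0$, leaves the old protections $c$ unchanged and sets*
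$$c_\star=x_\star+\varepsilon\,\alpha^\top c .$$

The case $\alpha=0$ adds an isolated target.

**Theorem 9.** *Fix a proper rational matrix $W_0$ that is not memoryless. Consider games formed from disjoint copies of $W_0$, one isolated target, and one downstream target with unknown sources. For infinitely many $n$ there is a family of such games with $n$ targets, defender payoffs in $\{0,1\}$, and optimal value 1, on which obtaining a positive payoff with probability $1/2$ requires $2^{\Omega(n)}$ samples.*

*The weight may be any positive rational and may vary with the sources. If its bit length is at most $\ell$, then $L=O(\log n+\ell)$. The implicit constants depend only on $W_0$.*

For a $d\times d$ matrix $W$, let $R(f)=\{x\ge0:Wx\ge f\}$. A *conflict* is a rational vector $f$ with $R(f)\neq\emptyset$ such that the $d+1$ functions
$$(Wx)_1,\ \dots,\ (Wx)_d,\ |x|\tag{4}$$
have no common minimizer on $R(f)$. Each of them is bounded below on $R(f)$, so each attains its own minimum.

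**Lemma 10.** *A proper rational matrix with no conflict is memoryless.*

*Proof.* Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum.

*$W$ is nonnegative.* For $f=-\mathbf 1$, the only minimizer of $|x|$ is $0$. The set $R(f)$ contains a small multiple of each $e_s$. Since $0$ must also minimize each $(Wx)_t$, we get $W\ge0$.

*The cone $C=\{Wx:x\ge0\}$ is closed under $\wedge$.* For rational $c,c'\in C$, take $f=c\wedge c'$. A common minimizer $x$ satisfies $f\le Wx\le c\wedge c'$, so $f\in C$. The general case follows by taking limits.

*$W$ is invertible.* This is clear for $d=1$. Otherwise let $z,z'$ lie in the range of $W$. For small $\eta>0$, both $W\mathbf 1+\eta z$ and $W\mathbf 1+\eta z'$ lie in $C$. So the range is closed under $\wedge$, and hence under $\vee$. For $s\ne t$, properness and nonnegativity give $W_{ss}W_{tt}>W_{st}W_{ts}$. The range therefore contains a vector $z^s$ with $z^s_t=1$ and $z^s_s=0$. It then contains $0\vee\bigwedge_{s\ne t}z^s=e_t$, for every $t$.

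Put $M=W^{-1}$, so that $C=\{c:Mc\ge0\}$.

*Each row and column of $M$ has exactly one positive entry.* Suppose $M_{is},M_{it}>0$ with $s\ne t$. Let $c=W(\mathbf 1-e_i)$ and $z=e_s/M_{is}-e_t/M_{it}$. For small $\eta>0$, both $c+\eta z$ and $c-\eta z$ lie in $C$. Row $i$ of $M$ applied to their minimum gives $-2\eta$, a contradiction. So each row has at most one positive entry. Each column has at least one, because $WM=I$ and $W\ge0$.

*The column sums of $M$ are nonnegative.* For $f=W\mathbf 1$, the common minimizer must be $\mathbf 1$. For small $\eta>0$ the point $\mathbf 1+\eta Me_t$ lies in $R(f)$, so $\mathbf 1^\top Me_t\ge0$.

Permuting the rows of $M$ now puts its positive entries on the diagonal. So $W$ becomes memoryless after a permutation of its columns. By (1), each row of the permuted matrix attains its maximum on the diagonal. Row $t$ of $W$ has its unique maximum in column $t$, so the permutation is the identity. □

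We also use the hidden-action argument of Peng et al. (2019), in the following form.

**Claim 11.** *Consider a finite family of games in which the defender gets 1 if $\star$ is attacked and 0 otherwise. Suppose that each commitment makes $\star$ a best response in at most a fraction $p$ of the games, and receives the same answer in all the others. Then an algorithm with $q$ samples obtains a positive payoff with probability at most $(q+1)p$ on a uniformly random game of the family.*

*Proof.* We may assume $p<1$. Fix the algorithm's randomness and answer each sample with the common answer. This determines $q$ samples and one output. The algorithm can succeed only in games where one of these $q+1$ commitments makes $\star$ a best response. □

*Proof of Theorem 9.* By Lemma 10, the $d\times d$ matrix $W_0$ has a conflict $f$. Let $h$ be the first function in (4) that has no common minimizer with all its predecessors, and let $g$ be the sum of those predecessors. The minimizers of $g$ are exactly the common minimizers of the predecessors. So $g$ and $h$ have no common minimizer.

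For a linear function $\phi$, write $\hat\phi=\phi-\min_{R(f)}\phi$. Then
$$\gamma=\min_{R(f)}(\hat g+\hat h)>0 .$$
Optimal dual solutions of the linear programs for $g$, $h$ and $g+h$ give an integer $\Lambda\ge1$ with the following property. For all $\eta\ge0$ and $x\in R(f-\eta\mathbf 1)$,
$$\hat g(x)\ge-\Lambda\eta,\qquad \hat h(x)\ge-\Lambda\eta,\qquad \hat g(x)+\hat h(x)\ge\gamma-\Lambda\eta.\tag{5}$$
Let $y$ and $z$ be rational minimizers of $g$ and $h$, respectively. Put $\Delta=\hat h(y)\ge\gamma$ and $\sigma=\gamma/8$. All these quantities depend only on $W_0$.

*The games.* For an integer $r\ge1$, take $k=\lceil6\Delta/\gamma\rceil r$ copies of $W_0$, and write $x^i$ for the allocation to copy $i$. Add an isolated target $o$ and a downstream target $\star$, so that $n=dk+2$. Define a function $\psi$ and a budget $B$ in one of two ways.

- Case I, where $h$ is a protection coordinate. Set $\psi=h$ and $B=k(1+|y|+|z|)$.
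- Case II, where $h(x)=|x|$. Set $\psi=0$ and $B=r|y|+(k-r)|z|$.

There is one game for each $S\subseteq[k]$ with $|S|=r$. Let $\phi_i=g$ for $i\in S$ and $\phi_i=\psi$ otherwise. The sum $\sum_i\phi_i(x^i)$ equals $\alpha^\top c$ for a 0/1 vector $\alpha$, which we take as the sources of $\star$. With $\delta=1/(2k\Lambda)$, the attacker's payoffs are
$$u_{i,t}=f_t-(W_0x^i)_t,\qquad u_o=-\frac{\delta\sigma}{B}x_o,\qquad u_\star=\delta\Big(\sigma-\sum_i\hat\phi_i(x^i)\Big)-\frac{\delta}{\varepsilon}x_\star .$$
The last has the required form $a_\star-b_\star c_\star$, with $b_\star=\delta/\varepsilon$. The defender gets 1 at $\star$ and 0 elsewhere. Normalizing the budget and clearing denominators gives the stated precision.

*The optimal value is 1.* Allocate $y$ to the copies in $S$, $z$ to the other copies, and nothing to $o$ or $\star$. This respects the budget. It gives $u_\star=\delta\sigma>0$, while all other attacker payoffs are at most 0.

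*A commitment succeeds for few sets $S$.* Define
$$G(x)=\{i:\hat g(x^i)\le3\sigma\},$$
which does not depend on $S$. Suppose $\star$ is a best response to $x$. We show that $S\subseteq G(x)$ and $|G(x)|\le k/2$.

Let $\eta=\max(0,u_\star(x))$. Every $x^i$ lies in $R(f-\eta\mathbf 1)$, so (5) gives $u_\star\le\delta\sigma+\eta/2$. Hence $\eta\le2\delta\sigma$, that is, $k\Lambda\eta\le\sigma$. Moreover $u_\star\ge u_o\ge-\delta\sigma$, so $\sum_i\hat\phi_i(x^i)\le2\sigma$. Each term is at least $-\Lambda\eta$, and therefore
$$\hat\phi_i(x^i)\le3\sigma\quad\text{for every }i.\tag{6}$$
This proves $S\subseteq G(x)$.

By (5), every $i\in G(x)$ has $\hat h(x^i)\ge\gamma-4\sigma=4\sigma$. In Case I, (6) then forces $G(x)=S$, and $r\le k/2$. In Case II, the budget gives $\sum_i\hat h(x^i)\le r\Delta$. Hence $4\sigma|G(x)|-\sigma\le r\Delta$, and $|G(x)|\le3r\Delta/\gamma\le k/2$.

A fixed commitment thus succeeds for at most a fraction $\binom{\lfloor k/2\rfloor}{r}/\binom kr\le2^{-r}$ of the sets $S$. The payoffs of targets other than $\star$ do not depend on $S$. Claim 11 applies with $p=2^{-r}$, and $r=\Theta(n)$. □

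Call a class of rational spillover matrices *composable* if it is closed under disjoint union and under adding a downstream target with any sources. In the second operation, the class needs to allow only one weight for each matrix and choice of sources, of bit length polynomial in that of the matrix.

**Corollary 12.** *Games whose spillover matrices come from a composable class of proper matrices are efficiently learnable if and only if every matrix in the class is memoryless.*

*Proof.* If every matrix is memoryless, apply Theorem 4. Otherwise the class contains the matrices of Theorem 9, with $L=\mathrm{poly}(n)$. □

Both sides occur. Consider the rational memoryless matrices whose inverses have strictly positive column sums, so that a patrol may end at any target. These matrices are proper. Adding a downstream target lowers each old column sum of the inverse by at most $\varepsilon$, so taking $\varepsilon$ to be half the smallest sum shows that the class is composable. By Corollary 12, no composable class that also contains a proper non-memoryless matrix is efficiently learnable.

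**Remark.** Theorem 4 cannot be extended to arbitrary downward-closed strategy sets. Let $W_0$ be rational, memoryless and not diagonal. Its inverse has a negative entry $M_{ts}$, so there are positive rational prices $\kappa$ with $\kappa^\top Me_s<0$. Replace $|x|$ by $\kappa^\top x$. Then $f=W_0\mathbf 1$ is a conflict, since $\mathbf 1+\eta Me_s\in R(f)$ is cheaper than $\mathbf 1$ for small $\eta>0$. The proof of Theorem 9 goes through with this weighted budget.

## Spillovers on Graphs

In the models of Gan, An, and Vorobeychik (2015) and Li, Tran-Thanh, and Wu (2020), a resource also protects the neighbors of its post. We compare the linear one-step rule with the rule in which protection keeps spreading.

**Theorem 13.** *Let $A$ be the adjacency matrix of an unknown undirected graph, and let $\rho\in(0,1]$ be rational with bit length $\ell$.*

1. *If $\rho$ times the maximum degree is below 1 and $W=(I-\rho A)^{-1}$, then $O(n^2L)$ samples suffice.*
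2. *If $W=I+\rho A$, then $2^{\Omega(n)}$ samples are necessary in the worst case, already with $L=O(\log n+\ell)$.*

*Proof.* In the first case $W$ is memoryless, so Theorem 4 applies.

For the second, take targets $\star$ and $s_i,p_i^0,p_i^1$ for $i\in[k]$. Join $s_i$ to $p_i^0$, $p_i^1$ and $\star$. For a hidden string $\tau\in\{0,1\}^k$, also join $\star$ to each $p_i^{\tau_i}$. Set
$$u_{s_i}=\frac{2\rho}{3k}-c_{s_i},\qquad u_{p_i^j}=-2-c_{p_i^j},\qquad u_\star=-c_\star/\rho .$$
The defender gets 1 at $\star$ and 0 elsewhere. The targets $p_i^j$ are never attacked, and $u_{s_i}$ does not depend on $\tau$. Placing $1/k$ on each $p_i^{1-\tau_i}$ makes $\star$ the unique best response.

For any commitment, let $y_i$ be the allocation to $p_i^{1-\tau_i}$, and let $w$ be the total allocation to $\star$ and its neighbors. Then $u_\star\le-w$ and $c_{s_i}\le w+\rho y_i$. If $\star$ is a best response, it follows that $y_i\ge2/(3k)$ for all $i$.

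At most $3k/2$ targets can receive that much. If every pair $p_i^0,p_i^1$ contains one such target, then at most $k/2$ pairs contain two. So a commitment succeeds for at most $2^{k/2}$ strings $\tau$, and Claim 11 applies with $p=2^{-k/2}$. □

For $\rho=1/n$ both parts apply to the same graphs, and the two spillover matrices agree to first order in $\rho$.

## Conclusion

With one divisible budget and linear attacker payoffs, efficient learning survives any unknown memoryless spillover. The reason is that the conservative commitments form a path with at most $2n$ corners, and an unseen target that matters must show itself at one of them. Among composable classes of proper spillover matrices, nothing else is efficiently learnable.

The dichotomy concerns composable classes, and other classes may be tractable for other reasons. It remains open how the sample complexity grows with the distance from memorylessness when the attacker's sensitivities $b_t$ are comparable. It is also open whether $O(n^2L)$ samples can be achieved in polynomial time.

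## Appendix

### A Polynomial-Time Variant

**Theorem 14.** *If $W$ is memoryless, an optimal commitment can be found deterministically with $\mathrm{poly}(n,L)$ samples and time. A comparison of two defender payoffs counts as one step.*

Call a rational number, point or linear system *short* if its bit length is polynomial in $n$ and $L$. We use three facts. The first two follow from standard size bounds (Schrijver 1986).

- Given a short point $p$ and a polynomial bound on bit length, there is a short $\eta>0$ such that $p+(\eta,\eta^2,\dots,\eta^n)$ lies on no hyperplane within that bound. The same holds for every smaller positive $\eta$.
- A short linear system that can be satisfied up to a sufficiently small error $2^{-\mathrm{poly}(n,L)}$ can be satisfied exactly.
- (Frank and Tardos 1987.) Given $w\in\mathbb Q^m$ and an integer $N$, one can find in polynomial time an integer vector $\bar w$ of bit length $\mathrm{poly}(m,\log N)$ such that $\beta^\top w$ and $\beta^\top\bar w$ have the same sign for all integer $\beta$ with $\|\beta\|_1<N$.

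Applied to $(1-|p|,p)$, the last fact replaces any rational point $p$ of a cell by a point of the same cell whose bit length is bounded by a fixed polynomial.

*Proof of Theorem 14.* We keep a set $F$ of observed targets, initialized by one sample inside a cell. For each $t\in F$ we keep a point $p_t$ in a cell where $t$ is attacked, shortened by the third fact. Let $\mathcal U_t$ be the intersection of $X$ with the recorded half-spaces $u_t\ge u_s$, $s\in F$. Then $\mathcal U_t\supseteq\mathcal P_t^F$.

*Separating the known targets.* This step follows Letchford, Conitzer, and Munagala (2009). Suppose $\mathcal U_s\cap\mathcal U_t$ has an interior point $q$ for some $s\ne t$, which a linear program detects. Perturb $q$ so that it lies in a cell and neither $[p_s,q]$ nor $[p_t,q]$ meets the intersection of two distinct hyperplanes of the arrangement. The first fact allows this, because the bad points lie on short hyperplanes.

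Sample $q$. Without loss of generality the answer is not $t$. Binary search and continued fractions find the exact point $z$ where $[p_t,q]$ leaves $\mathcal P_t$. A ball of radius $2^{-\mathrm{poly}(n,L)}$ around $z$ meets only two cells, with answers $t$ and some $r\ne t$. Repeat the search inside this ball along $n-1$ parallel segments, slightly displaced in independent transverse directions. This gives $n$ affinely independent points of the hyperplane $u_t=u_r$.

The pair $\{t,r\}$ has not been recorded, since $z$ is interior to $\mathcal U_t$. Record its two half-spaces, and add $r$ to $F$ if necessary. This happens at most $n^2$ times overall. When the $\mathcal U_t$ have disjoint interiors they equal the $\mathcal P_t^F$, because the latter cover $X$.

*Tracing the path.* Let $x^0=(\eta,\dots,\eta^n)$ for a sufficiently small short $\eta$. For nonempty $S\subseteq F$ define
$$E_S(\eta)=\{x\in X:\ x\ge x^0,\ \ x_t=x_t^0\ (t\notin S),\ \ x\in\mathcal P_t^F\ (t\in S)\}.$$
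Treating $x^0$ as already allocated gives another memoryless game. Lemma 5 applies to it, and each $E_S(\eta)$ lies on its path.

At a point $x$ of this path, let $J$ be the set of best responses within $F$, and let $v$ be their payoff. We claim that at most one $t\in J$ has $x_t=x_t^0$. Otherwise $(x,v)$ satisfies $n+2$ linear equations: $u_t(x)=v$ for $t\in J$, $x_t=x^0_t$ for $t\notin J$, and two more coordinate equations. Their linear parts have a short linear dependency. It involves a coordinate equation, because the rows of $W$ are independent. So $x^0$ lies on a short hyperplane, contrary to the choice of $\eta$.

By continuity, the best-response set just beyond $x$ on the path lies between the support of $x-x^0$ and $J$. By the claim, it is one of these two sets. We maximize the budget over $E_S(\eta)$ for each nonempty choice and move to the farther point. Each move reaches at least the next corner. Starting from $x^0$, we obtain at most $2n$ sets $S$ whose segments $E_S(\eta)$ contain all budgets in $[|x^0|,1]$.

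The corresponding sets $E_S(0)$ are convex subsets of $\Gamma^F$, and their budget ranges are closed intervals with short endpoints. Suppose these intervals missed some budget. Then they would miss a short $B\in(0,1)$, whose size bound does not depend on $\eta$. Some $E_S(\eta)$ contains a point of budget $B$, and this point violates the constraints of $E_S(0)$ by at most $\eta$. That contradicts the second fact. Hence the segments $E_S(0)$ cover $\Gamma^F$.

*Searching.* For each endpoint $p$ of these segments, sample a point of a cell so close to $p$ that the cell's closure contains $p$. If a new target appears, add it to $F$ and return to the separation step. This happens at most $n$ times. Otherwise Lemma 6 applies, and we sample the endpoints and return the best one. □

### A Lower Bound for Memoryless Spillovers

**Theorem 15.** *There is a constant $C$ such that, for $L\ge C\log n$, finding an optimal commitment with probability $1/2$ under memoryless spillovers requires $\Omega(n^2L/\log n)$ samples.*

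*Proof.* Let $k=\lfloor(n-2)/3\rfloor$, and make any leftover targets isolated and never attacked. Choose distinct primes $p_1,\dots,p_k$ in $(N,2N]$. They exist once $N$ exceeds a constant multiple of $k^2$.

There are $k$ sources $s$, $k$ isolated targets $s'$, $k+1$ sinks $t=0,\dots,k$, and an isolated target $\star$. The only spillover runs from sources to sinks:
$$c_t=x_t+\sum_sR_{ts}x_s .$$
For $t\ge1$ set $R_{ts}=r_{ts}/(2kN)$, with hidden integers $r_{ts}\in\{0,\dots,N-1\}$. Choose $R_{0s}\ge0$ so that each column of $R$ sums to $1/2$. Then $W$ is memoryless. The vector $\nu$ of column sums of $W^{-1}$ is $1/2$ at the sources and 1 elsewhere.

The budget is $2k+1$, and the attacker's payoffs are
$$u_s=1-p_sc_s,\qquad u_{s'}=2p_s-1-2p_sc_{s'},\qquad u_t=1-c_t,\qquad u_\star=-c_\star .$$
The defender gets 1 at $\star$ and 0 elsewhere.

If $\star$ is a best response, all attacker payoffs are at most 0. This means $c\ge f$, where
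$$f_s=1/p_s,\qquad f_{s'}=1-1/(2p_s),\qquad f_t=1,\qquad f_\star=0,$$
and $f$ is 0 at leftover targets. Then $|x|=\nu^\top c\ge\nu^\top f=2k+1$. Since $\nu>0$, this forces $c=f$. The allocation $W^{-1}f$ is nonnegative and makes $\star$ a best response, so it is the unique optimal commitment.

At a sink $t\ge1$ this allocation equals
$$1-\frac1{2kN}\sum_s\frac{r_{ts}}{p_s}.$$
If two arrays $r,r'$ give the same allocation, clearing denominators shows that $p_s$ divides $r_{ts}-r'_{ts}$ for all $t,s$. Hence $r=r'$, and the $N^{k^2}$ games have distinct optimal commitments.

Each sample has at most $n$ outcomes. For fixed randomness, an algorithm with $q$ samples therefore succeeds in at most $n^q$ games. Success with probability $1/2$ requires $n^q\ge N^{k^2}/2$. The games have precision $O(\log(kN))$, so for $C$ large enough we may take $\log N=\Omega(L)$. This gives $q=\Omega(n^2L/\log n)$. □
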